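# Step-wise Derivations of Efficiency Dominance: Lower Bounds on the Number and Rank of the Steps

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Let $P$ and $Q$ be irreducible Markov chains on $n$ states, reversible with respect to the same distribution, and suppose that no function has larger asymptotic variance under $P$ than under $Q$. We ask how far such a comparison can be assembled from simple steps.
>
> We first let each step be an application of Peskun's theorem on a space enlarged by arbitrarily many hidden states, or a limit of such applications. Finitely many steps always suffice once $Q$ is slowed by any factor $C>1$. But for infinitely many $n$, there are pairs that require at least $n^{1/(120C)}/(\ln n)^3$ steps. For $C\ge4$, an upper bound of $O(n^{4/C}\ln n)$ holds whenever, as in these examples, the stationary distribution is uniform and the lazy version of $P$ mixes in time $O(\ln n)$.
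>
> We then consider a question of Neal and Rosenthal about steps of rank one. If $Q$ is not slowed, and every intermediate matrix must be a transition matrix, the rank needed in the worst case is exactly $n-3$, for all $n\ge4$. If $Q$ is slowed by $1+\epsilon$, then $O(1/\epsilon)$ rank-one steps suffice for any fixed pair, and this order is necessary for a pair on eight states.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) method estimates the mean of a function $f$ under a distribution $\pi$ by averaging along a Markov chain $X_1,X_2,\ldots$ with transition matrix $P$. The accuracy of a long run is governed by the *asymptotic variance*
$$
v(f,P)\ =\ \lim_{N\to\infty}\frac1N\,\mathrm{Var}\Big[\sum_{i=1}^N f(X_i)\Big].
$$
The chain $P$ *efficiency-dominates* $Q$ if $v(f,P)\le v(f,Q)$ for every $f$. All our chains will be finite, irreducible and reversible.

Peskun [15] proved that efficiency dominance holds when $P(x,y)\ge Q(x,y)$ for all $x\ne y$. The exact criterion is that $Q-P$ have no negative eigenvalue [10, 13, 16]. Neal and Rosenthal [13] gave an elementary proof of this criterion, and used it to justify improving a Gibbs sampler block by block. They also asked whether the criterion could be proved in the step-wise manner of [11], by splitting $Q-P$ into matrices of rank one. The antithetic modifications of Neal [12] are practical examples of such steps.

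On a large state space one cannot compute the eigenvalues of $Q-P$, so it matters how much of the criterion can be recovered from simple steps. We measure this by the factor $C\ge1$ for which the steps establish
$$
v(f,P)\ \le\ C\,v(f,Q)+(C-1)\,\mathrm{Var}_\pi(f)\qquad\text{for all } f. \tag{1}
$$
The right side is the asymptotic variance of $Q$ run $C$ times more slowly. The closest earlier result of this kind concerns path comparisons [3]. Kahale [6] showed that the best path bound on a spectral gap loses a factor $O(\log^2 n)$, and that this loss can occur.

In Section 3, we allow much more powerful steps. One may add any number of hidden states, apply Peskun's theorem, and record only visits to the original states, as is done in simulated tempering. Limits of such applications are also allowed. We show that these steps reach (1) for every $C>1$, which derives the sufficiency of the eigenvalue criterion from Peskun's theorem. For $C\ge4$, we bound their number in terms of the mixing time of $P$ and the smallest stationary probability.

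Section 4 contains the main lower bound. For certain random walks on Ramanujan graphs, any fixed $C$ requires a number of steps that is a power of $n$, even if unlimited improvements of small blocks are also permitted. The proof combines a construction of Charikar, Makarychev and Makarychev [1] with an inequality that holds however many hidden states are used.

In Section 5, we determine the rank of the steps needed to pass exactly from $Q$ to $P$ through transition matrices. Rank one always suffices if and only if $n\le4$. In Section 6, we find how the worst-case number of rank-one steps grows as $C$ decreases to one. Section 7 proves two lemmas adapted from earlier work.

## 2. Background Preliminaries

Let $S$ have $n\ge2$ states, let $\pi$ be a positive distribution on $S$, and put $D=\mathrm{diag}(\pi)$ and $\pi_{\min}=\min_x\pi(x)$. A *chain* will mean an irreducible transition matrix that is reversible with respect to $\pi$. We write $\Pi$ for i.i.d. sampling from $\pi$, and $\mathbf 1_x$ for the indicator vector of $x$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

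A symmetric matrix $L$ with zero row sums satisfies
$$
g^TLh\ =\ -\sum_{x<y}L(x,y)\,(g(x)-g(y))\,(h(x)-h(y)). \tag{2}
$$
It is a *Laplacian* if its *weights*, $-L(x,y)$ for $x\ne y$, are non-negative. Pairs of positive weight are its *edges*. A reversible transition matrix $P$ has the Laplacian $L_P=D(I-P)$.

We use two results from [13]. By Proposition 4 there, if $f$ has mean zero then
$$
v(f,P)\ =\ 2\,(Df)^TL_P^{+}(Df)-\mathrm{Var}_\pi(f), \tag{3}
$$
where $L_P^+$ is the pseudo-inverse. By Theorem 9 there, $P$ efficiency-dominates $Q$ if and only if $L_Q\preceq L_P$.

For $C\ge1$, the *slowed chain* $Q_C=I-(I-Q)/C$ has Laplacian $L_Q/C$. By (3), its asymptotic variance is the right side of (1).

**Lemma 1.** *If $P$ and $Q$ are chains, and $L$ is a Laplacian with $L_Q\preceq L\preceq L_P$, then $L=L_R$ for a chain $R$.*

**Proof.** The matrix $R=I-D^{-1}L$ is reversible and has unit row sums. Its off-diagonal entries are non-negative, and so is its diagonal, since $L(x,x)\le L_P(x,x)\le\pi(x)$. Since $L\succeq L_Q$, the kernel of $L$ contains only constants, so $R$ is irreducible. ∎

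A *network* consists of a finite set $\widetilde S\supseteq S$ and a conductance $c_e\ge0$ for each unordered pair $e$ of its elements. States in $S$ are *visible*, and the others are *hidden*. Each hidden state must be joined to $S$ by a path of positive conductances.

Consider the walk that moves with probabilities proportional to the conductances. Let $\phi(v)\in\mathbf R^S$ be the distribution of the first visible state it occupies when started from $v$. Thus $\phi(x)=\mathbf 1_x$ for visible $x$, and $\phi$ is harmonic at hidden states. Orient each pair $e=(v,w)$ arbitrarily, and write $\nabla_e\phi=\phi(v)-\phi(w)$. The *response* of the network is
$$
L\ =\ \sum_e c_e\,(\nabla_e\phi)(\nabla_e\phi)^T .
$$
If $\psi:\widetilde S\to\mathbf R^S$ agrees with $\phi$ on $S$, then harmonicity and summation by parts give
$$
\sum_e c_e\,(\nabla_e\phi)(\nabla_e\psi)^T\ =\ L . \tag{4}
$$

We also need some standard facts about networks (see [9, Chapter 2]).

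- The response is a Laplacian. It describes the walk watched only while it is in $S$.
- The value $g^TLg$ is the least energy $\sum_e c_e(\nabla_e\tilde g)^2$ of an extension $\tilde g$ of $g$. So raising conductances increases $L$ in the order $\preceq$.
- A hidden state joined only to visible states, with conductances $\alpha(x)$, contributes the weights $\alpha(x)\alpha(y)/\sum_z\alpha(z)$.
- Sending the conductance between a hidden state and another state to infinity *merges* the two states.

## 3. Peskun's Theorem with Hidden States

Consider the pairs $(L,L')$ that are the responses of two networks on the same set, with conductances $c_e\le c'_e$ for all $e$. We call any such pair, or any limit of such pairs, a *Peskun step*, and write $L\to L'$. The number of hidden states may grow without bound along the limit. The proof of the next result explains the name.

**Proposition 2.** *If $P$ and $Q$ are chains and $L_Q\to L_P$, then $P$ efficiency-dominates $Q$.*

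**Proof.** Take connected networks with $c\le c'$, and with responses $L$ and $L'$. Choose a positive distribution $\tilde\pi$ on $\widetilde S$ that is proportional to $\pi$ on $S$. For small $a>0$, the off-diagonal probabilities $a\,c_{vw}/\tilde\pi(v)$ and $a\,c'_{vw}/\tilde\pi(v)$ define reversible chains $\widetilde Q$ and $\widetilde P$ that satisfy Peskun's condition.

Extend a mean-zero function $f$ by zero on the hidden states. The solution of $(I-\widetilde Q)g=f$ is then harmonic at hidden states, so (3) gives
$$
v(f,\widetilde Q)\ =\ \frac{2\,\tilde\pi(S)^2}{a}\,(Df)^TL^+(Df)-\tilde\pi(S)\,\mathrm{Var}_\pi(f).
$$
The same formula holds for $\widetilde P$ and $L'$. Peskun's theorem therefore gives $(Df)^TL'^+(Df)\le(Df)^TL^+(Df)$. This passes to the limit $(L_Q,L_P)$, since the pseudo-inverse is continuous on connected Laplacians. Now apply (3). ∎

**Remark.** A path comparison in the sense of [3] is a single Peskun step. One splits each edge of the first chain into parallel strands, subdivides the strands by hidden states, and merges these with the states along the chosen paths.

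We will build everything from four kinds of step.

**Lemma 3.**

*(a) If no weight of the Laplacian $L$ exceeds the corresponding weight of the Laplacian $L'$, then $L\to L'$. Sums and positive multiples of Peskun steps are Peskun steps.*

*(b) If $u$ has sum zero, and $F$ is the Laplacian with weights $2|u(x)u(y)|$, then $F\to F+uu^T$.*

*(c) If $F$ is a Laplacian with $F(x,x)\le\pi(x)$ for all $x$, then $F\to2L_\Pi$.*

*(d) If $R$ is a transition matrix reversible with respect to $\pi$, then $L_{R^2}\to2L_R$.*

**Proof.** (a) The first statement needs no hidden states. For the second, superimpose networks with disjoint sets of hidden states, or rescale the conductances.

(b) Assume $u\ne0$, and let $s=\|u\|_1/2$. Join one hidden state to each $x$ with $u(x)>0$, and another to each $x$ with $u(x)<0$, using conductances $2s|u(x)|$. Each hidden state has total conductance $2s^2$, so pairs of equal sign receive weight $2|u(x)u(y)|$. Supply the remaining weights of $F$ by direct edges.

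Now merge the two hidden states. The merged state contributes $|u(x)u(y)|$ to every pair. Each weight has changed by $-u(x)u(y)$, as required.

(c) Replace each edge of weight $w$ by two edges of conductance $2w$ meeting at a hidden state. When $F(x,x)<\pi(x)$, also attach a hidden leaf to $x$ with conductance $2(\pi(x)-F(x,x))$. The response is $F$. Merging all hidden states produces a star with conductances $2\pi(x)$, whose response is $2L_\Pi$.

(d) For each $z\in S$, join a hidden state $z'$ to every $x\in S$ with conductance $\pi(z)R(z,x)$. The response has weights $\sum_z\pi(z)R(z,x)R(z,y)=\pi(x)R^2(x,y)$. Merging each $z'$ with $z$ gives the weights $2\pi(x)R(x,y)$. ∎

In part (b), the Laplacian $F$ must be present but is not used up. A small reserve of weight can therefore be reused many times. To account for this reserve, define the *mixing time* $\tau$ of a chain $P$ as the least number in $\{1,2,4,\ldots\}$ such that
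$$
\bar P^{\,\tau}(x,y)\ \ge\ \pi(y)/2\quad\text{for all }x,y,\qquad\text{where }\bar P=(I+P)/2 .
$$

**Lemma 4.** *Let $P$ be a chain with mixing time $\tau$, let $B$ be a Laplacian, and let $0<\epsilon<1$ and $\Lambda>0$. Suppose that*
$$
(1-\epsilon)L_P-B=\sum_i u_iu_i^T,\qquad\text{with}\quad\sum_i|u_i(x)|\,\|u_i\|_1\le\Lambda\,\pi(x)\ \text{ for all }x,
$$
*for finitely many vectors $u_i$ of sum zero. Then $B$ leads to $L_P$ in at most $\lceil4\tau\Lambda/\epsilon\rceil+\log_2\tau+3$ Peskun steps.*

**Proof.** Let $N=\lceil4\tau\Lambda/\epsilon\rceil$, and let $F$ have weights $(2/N)\sum_i|u_i(x)u_i(y)|$. For $0\le j\le N$, the matrix $B_j=B+(j/N)\sum_iu_iu_i^T$ is a convex combination of $B$ and $(1-\epsilon)L_P$, and hence is a Laplacian. Applying Lemma 3(a,b) to the vectors $u_i/\sqrt N$ gives
$$
B\ \to\ B_0+F\ \to\ B_1+F\ \to\ \cdots\ \to\ B_N+F\ =\ (1-\epsilon)L_P+F .
$$
Since $F(x,x)\le\epsilon\,\pi(x)/(2\tau)$, parts (c), (a) and (d) give
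$$
F\ \to\ \frac\epsilon\tau L_\Pi\ \to\ \frac{2\epsilon}\tau L_{\bar P^\tau}\ \to\ \cdots\ \to\ 2\epsilon L_{\bar P}\ =\ \epsilon L_P ,
$$
with (d) used $\log_2\tau$ times. Add $(1-\epsilon)L_P$ to every term of the second sequence, and append it to the first. ∎

Let $m_C(P,Q)$ be the least number of Peskun steps leading from $L_Q/C$ to $L_P$. By Lemma 1, every term of such a sequence is the Laplacian of a chain.

**Theorem 5.** *If $P$ and $Q$ are chains with $L_Q\preceq L_P$, then $m_C(P,Q)$ is finite for every $C>1$.*

**Proof.** Apply Lemma 4 with $B=L_Q/C$ and $\epsilon=1-1/C$. The matrix to be decomposed is $(L_P-L_Q)/C$, and its spectral decomposition provides the $u_i$. ∎

**Remark.** Proposition 2 and Theorem 5 give (1) for every $C>1$, and hence for $C=1$. Neither proof used the eigenvalue criterion. Its sufficiency therefore follows from Peskun's theorem and a decomposition into matrices of rank one, along the lines suggested in [13]. Section 5 shows that the passage to a limit cannot be omitted.

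When a larger factor is acceptable, a different decomposition gives an explicit bound.

**Theorem 6.** *If the chain $P$ has mixing time $\tau$ and efficiency-dominates the chain $Q$, then for every $C\ge4$,*
$$
m_C(P,Q)\ \le\ 76\,\tau\,\pi_{\min}^{-4/C}.
$$

**Proof.** Let $Z=L_P/2-L_Q/C$ and $G=D^{-1}Z$. Then $G$ is self-adjoint and positive semidefinite on $L^2(\pi)$. We first show that $\exp(-sG)$ is a contraction on $L^p(\pi)$ for $s\ge0$, where $p=C/2\ge2$. The argument is the classical one for form-bounded perturbations (see [7]).

Given $h:S\to\mathbf R$, put $g=\mathrm{sgn}(h)|h|^{p/2}$ and $k=\mathrm{sgn}(h)|h|^{p-1}$. For all $x$ and $y$,
$$
\frac2p\,(g(x)-g(y))^2\ \le\ (h(x)-h(y))(k(x)-k(y))\ \le\ 2\,(g(x)-g(y))^2 . \tag{5}
$$
The left inequality is that of Stroock and Varopoulos. It follows by applying Cauchy–Schwarz to $g(x)-g(y)=\frac p2\int_{h(y)}^{h(x)}|t|^{p/2-1}dt$, and using $4(p-1)/p^2\ge2/p$. For the right inequality, let $a=|h(x)|$ and $b=|h(y)|$. When the signs agree, use $ab^{p-1}+ba^{p-1}\ge2(ab)^{p/2}$. When they differ, use $(a+b)(a^{p-1}+b^{p-1})\le2(a^p+b^p)$.

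By (2) and (5),
$$
k^TZh\ \ge\ \frac1p\,g^TL_Pg-\frac2C\,g^TL_Qg\ \ge\ 0 .
$$
Along a solution of $dh/ds=-Gh$, the derivative of $\sum_x\pi(x)|h(x)|^p$ is $-p\,k^TZh$. This proves the contraction property.

Let $\|\cdot\|$ denote the largest absolute row sum of a matrix, and put $\kappa=\pi_{\min}^{-1/p}$. Since $\|h\|_{L^p(\pi)}\le\|h\|_\infty\le\kappa\|h\|_{L^p(\pi)}$, we have $\|\exp(-sG)\|\le\kappa$. Also $\|G\|\le2$, so $\|I-\exp(-sG)\|\le2\kappa\min(s,1)$. The square root
$$
H\ =\ G^{1/2}\ =\ \frac1{2\Gamma(1/2)}\int_0^\infty\big(I-\exp(-sG)\big)\,s^{-3/2}\,ds
$$
therefore satisfies $\|H\|\le3\kappa$.

Define $u_z(x)=\sqrt{\pi(z)}\,H(z,x)$. These vectors have sum zero, and $\sum_zu_zu_z^T=H^TDH=Z$. Since $DH$ is symmetric,
$$
\sum_z|u_z(x)|\,\|u_z\|_1\ \le\ 3\kappa\sum_z\pi(z)|H(z,x)|\ =\ 3\kappa\,\pi(x)\sum_z|H(x,z)|\ \le\ 9\kappa^2\pi(x).
$$
Lemma 4, with $\epsilon=1/2$ and $B=L_Q/C$, gives at most $72\tau\kappa^2+\log_2\tau+4\le76\tau\kappa^2$ steps. ∎

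## 4. A Lower Bound on the Number of Steps

We now show that a power of $n$ with exponent proportional to $1/C$ cannot be avoided. We will find a linear function of the Laplacian that can hardly decrease in one step, but is much smaller at $L_P$ than at $L_Q$.

The difficulty is that the hidden part of a network is arbitrary. The next lemma controls it using only the visible part. It is in the spirit of the localization bounds for electrical flows in [5, 17].

**Lemma 7.** *For any network with $n\ge3$ visible states and response $L$,*
$$
\sum_e c_e\,\|\nabla_e\phi\|_1^2\ \le\ 6\ln n\ \mathrm{trace}(L).
$$

**Proof.** Let $\sigma=1/\ln n<1$. For probability vectors $a$ and $b$ on $S$, the mean value theorem and Cauchy–Schwarz give
$$
\sum_x(a_x-b_x)(a_x^\sigma-b_x^\sigma)\ \ge\ \sigma\sum_x\frac{(a_x-b_x)^2}{(a_x+b_x)^{1-\sigma}}\ \ge\ \frac{\sigma\,\|a-b\|_1^2}{\sum_x(a_x+b_x)^{1-\sigma}},
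$$
where terms with $a_x=b_x=0$ are omitted. By concavity, the last denominator is at most $2^{1-\sigma}n^\sigma<6$.

Let $\psi(v)$ be obtained by raising each coordinate of $\phi(v)$ to the power $\sigma$. We have shown that
$$
\|\nabla_e\phi\|_1^2\ \le\ 6\ln n\,(\nabla_e\phi)^T(\nabla_e\psi).
$$
Since $\psi$ agrees with $\phi$ on $S$, the result follows by taking the trace in (4). ∎

**Proposition 8.** *Let $n\ge3$ and $\delta\ge0$. Let $M$ be a symmetric matrix with $u^TMu\ge-\delta\|u\|_1^2$ for all $u$. If $L\to L'$, then*
$$
\mathrm{trace}(ML')\ \ge\ \mathrm{trace}(ML)-12\,\delta\ln n\,\big(\mathrm{trace}(L)+\mathrm{trace}(L')\big).
$$

**Proof.** The inequality is preserved by limits, so suppose $L$ and $L'$ are the responses for conductances $c\le c'$, with hitting distributions $\phi$ and $\phi'$. Expanding the second sum below, and using (4) with $\psi=\phi'$, shows that
$$
L'-L\ =\ \sum_e(c'_e-c_e)(\nabla_e\phi')(\nabla_e\phi')^T+\sum_ec_e(\nabla_e\phi'-\nabla_e\phi)(\nabla_e\phi'-\nabla_e\phi)^T .
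$$
Apply the hypothesis on $M$ to each term. Since $\|a-b\|_1^2\le2\|a\|_1^2+2\|b\|_1^2$, we obtain
$$
\mathrm{trace}\big(M(L'-L)\big)\ \ge\ -2\delta\sum_ec'_e\|\nabla_e\phi'\|_1^2-2\delta\sum_ec_e\|\nabla_e\phi\|_1^2 .
$$
Lemma 7 bounds both sums. ∎

Graphs without short cycles provide a suitable $M$. The following lemma adapts the construction of [1], which was also used with Ramanujan graphs in [4]. We prove it in Section 7.

**Lemma 9.** *Let $r\ge1$ and $K\ge2$ be integers, and put $\rho=(K^3r)^{-1/r}$. On a graph of girth greater than $2r$, let $M(x,y)=\rho^{\mathrm{dist}(x,y)}$ when $\mathrm{dist}(x,y)\le r$, and $M(x,y)=0$ otherwise. Then for every $u$,*
$$
u^TMu\ \ge\ -\frac2{K-1}\,\|u\|_1^2 .
$$

Our lower bound also permits the improvements to Gibbs sampling considered in [13, Section 5]. Call a pair of Laplacians $(L,L')$ a *block step of size $m$* if $L'-L$ is a sum of positive semidefinite matrices, each vanishing outside a principal submatrix on at most $m$ states. For example, a block step may simultaneously improve every block of every component of a random-scan sampler whose components take at most $m$ values.

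**Theorem 10.** *For infinitely many $n$, there is a connected 6-regular graph on $n$ vertices with the following properties. Let $\pi$ be uniform, let $P$ be simple random walk on the graph, and let $Q=\frac34I+\frac14\Pi$.*

*(a) $P$ efficiency-dominates $Q$, and has mixing time $\tau\le16\ln(2n)$.*

*(b) Let $C\ge1$ and $m\ge1$. If $L_Q/C$ leads to $L_P$ by at most $m$ Peskun steps, interspersed with any finite number of block steps of size $m$, then*
$$
m\ \ge\ \frac{n^{1/(120C)}}{(\ln n)^3}.
$$

**Proof.** For every sufficiently large prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [8] construct a connected 6-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its second largest adjacency eigenvalue is at most $2\sqrt5$. We use these graphs, with $q$ large.

(a) On functions of mean zero, $Q$ is multiplication by $3/4$, while the eigenvalues of $P$ are at most $\sqrt5/3<3/4$. Hence $L_Q\preceq L_P$. The corresponding eigenvalues of $\bar P$ lie in $[0,7/8]$, so $|\bar P^t(x,y)-1/n|\le1/(2n)$ once $t\ge8\ln(2n)$. This gives the bound on $\tau$.

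(b) Let $r$ be the largest integer less than $\log_5q$. The girth exceeds $2r$. Since $q\le n\le q^3$ and $3\ln5<5$, we have $\frac15\ln n\le r\le\ln n$ for large $q$. Take $M$ from Lemma 9, with
$$
K=1+\lceil50\,m\,r\ln n\rceil,\qquad\delta=\frac2{K-1}.
$$

We first evaluate the two ends of the sequence. Since $M$ equals $1$ on the diagonal and $\rho$ on edges,
$$
\mathrm{trace}(ML_P)\ =\ 1-\rho\ \le\ \frac{\ln(K^3r)}r .
$$
A ball of radius $r$ contains at most $2\cdot5^r\le2q\le n/2$ vertices, so
$$
\mathrm{trace}(ML_Q/C)\ =\ \frac1{4C}\Big(1-\frac1{n^2}\sum_{x,y}M(x,y)\Big)\ \ge\ \frac1{8C}.
$$

The sequence increases in the order $\preceq$, so all its terms have trace at most $\mathrm{trace}(L_P)=1$. By Proposition 8, each Peskun step lowers $\mathrm{trace}(ML)$ by at most $24\,\delta\ln n$.

A block step adds a sum of matrices $uu^T$ in which $u$ has at most $m$ non-zero entries. For such a vector, $u^TMu\ge-\delta m\,\mathrm{trace}(uu^T)$. The block steps add at most one to the trace in total, so together they lower $\mathrm{trace}(ML)$ by at most $\delta m$.

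The total decrease is thus at most $25\,\delta m\ln n\le1/r$. Consequently,
$$
\frac1{8C}\ \le\ \frac{1+\ln(K^3r)}r,\qquad\text{and so}\qquad 3K^3r\ \ge\ \exp\Big(\frac r{8C}\Big)\ \ge\ n^{1/(40C)}.
$$
Finally, $K\le52\,m(\ln n)^2$. Hence $3K^3r\le m^3(\ln n)^9$ once $n$ exceeds an absolute constant, and the result follows. ∎

For these chains and $C\ge4$, Theorems 6 and 10 together give
$$
\frac{n^{1/(120C)}}{(\ln n)^3}\ \le\ m_C(P,Q)\ \le\ 1216\,n^{4/C}\ln(2n).
$$
In particular, suppose that $(\ln n)^2\le m\le n$. The best factor that $m$ Peskun steps can achieve in (1) is then of order $\ln n/\ln m$. The dominance itself is immediate from [13, Theorem 14], which compares only the two spectra.

**Remark.** In MCMC applications, $\ln n$ is typically proportional to the number of variables, $\ell$. On this scale, a constant factor requires exponentially many steps in $\ell$. Polynomially many steps, with blocks of polynomial size, lose a factor of order at least $\ell/\ln\ell$.

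**Remark.** For block steps alone, the obstruction is essentially that of [1]; see [14] for positive results on such local certificates. Proposition 8 extends the obstruction to Peskun steps, each of which may involve all $n$ states and an unbounded hidden network.

**Open Problem.** Can $\tau\,\pi_{\min}^{-4/C}$ in Theorem 6 be replaced by $n^{O(1/C)}(\ln n)^{O(1)}$ for all chains? What is the best constant in the exponent?

## 5. The Rank of the Steps

We now take $C=1$. An *improving sequence* from $Q$ to $P$ is a finite sequence of chains $Q=R_0,R_1,\ldots,R_N=P$, each efficiency-dominating its predecessor. The *rank* of a step is the rank of $R_{i-1}-R_i$.

Under Peskun's condition, raising one weight at a time gives an improving sequence with steps of rank one. In general, the spectral decomposition still splits $Q-P$ into matrices of rank one, but the intermediate matrices may have negative entries. We show that this defect can be unavoidable.

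Place $n\ge4$ states at the vertices of a regular polygon. Let $V$ be the three-dimensional space of affine functions on the plane, restricted to the vertices. The next lemma is essentially Connelly's theorem on stresses of convex polygons [2]. A short proof is given in Section 7.

**Lemma 11.** *Let $X\ne0$ be a symmetric matrix whose kernel contains $V$. Suppose $X(x,y)\ge0$ whenever $x$ and $y$ are distinct and not adjacent on the polygon. Then the kernel of $X$ equals $V$.*

**Theorem 12.** *Let $n\ge4$ and $\lambda=\cos(2\pi/n)$. Let $P$ be simple random walk on the $n$-cycle, with its uniform stationary distribution, and let $Q=\lambda I+(1-\lambda)\Pi$. Then $P$ efficiency-dominates $Q$, and every improving sequence from $Q$ to $P$ has a step of rank $n-3$.*

**Proof.** The non-trivial eigenvalues of $P$ are $\cos(2\pi j/n)$ for $1\le j<n$, while those of $Q$ all equal $\lambda$. So $Q-P$ is positive semidefinite, with kernel $V$.

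Let $R$ be the last chain in the sequence that differs from $P$, and put $X=R-P$. Since $0\preceq X\preceq Q-P$, the kernel of $X$ contains $V$. For distinct non-adjacent states, $X(x,y)=R(x,y)\ge0$. By Lemma 11, $X$ has rank $n-3$. ∎

For example, on five states $Q-P$ has rank two, but no number of rank-one improvements leads from $Q$ to $P$.

**Remark.** Raising one conductance in a network changes the response by a matrix of rank at most one. Indeed, the least energy is unchanged for any $g$ whose harmonic extension is equal at the two ends of that edge. So for $n\ge5$, this dominance cannot be obtained from finitely many applications of Peskun's theorem with hidden states, unless limits are taken.

The example is as bad as possible.

**Theorem 13.** *If $P$ efficiency-dominates $Q$, there is an improving sequence from $Q$ to $P$ whose first step has rank at most $\max(n-3,0)$, and whose other steps have rank one.*

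**Proof.** We work backwards from $L=L_P$, keeping $L$ a Laplacian with $\Delta=L-L_Q\succeq0$. By Lemma 1, it suffices to reduce the rank of $\Delta$ to $\max(n-3,0)$ or less by subtracting finitely many positive semidefinite matrices of rank one.

Let $u\ne0$ be orthogonal to the kernel of $\Delta$, and suppose every pair with $u(x)u(y)<0$ is an edge of $L$. Replacing $L$ by $L-t\,uu^T$ changes each weight by $t\,u(x)u(y)$. A *move along $u$* makes this replacement with the largest $t$ that keeps the weights non-negative and $\Delta$ positive semidefinite. Either the rank of $\Delta$ falls, or its kernel is unchanged and an edge with $u(x)u(y)<0$ disappears.

Suppose first that $\Delta$ has rank $n-1$. We can move along $\mathbf 1_x-\mathbf 1_y$ for any edge $\{x,y\}$, and this creates no edges. The edges cannot all disappear, since $L\succeq L_Q$. So the rank falls after finitely many moves.

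Suppose next that $\Delta$ has rank $n-2\ge1$. Its kernel is spanned by the constants and one other function, $k$, which we regard as a height. Assume, for a contradiction, that none of the following moves lowers the rank.

First remove every edge $\{x,y\}$ with $k(x)=k(y)$, by moving along $\mathbf 1_x-\mathbf 1_y$. Then treat each state $y$ in turn. While $y$ has a lower neighbour $x$ and a higher neighbour $z$, move along
$$
u\ =\ (k(z)-k(y))\,\mathbf 1_x-(k(z)-k(x))\,\mathbf 1_y+(k(y)-k(x))\,\mathbf 1_z ,
$$
which is orthogonal to the constants and to $k$. This removes an edge at $y$, and the only edge it can create is $\{x,z\}$. So the treatment of $y$ terminates. Moreover, a state without lower neighbours never acquires one, and the same holds for higher neighbours.

At the end, no edge joins states of equal height, and no state has both a lower and a higher neighbour. Put $s(x)=1$ if $x$ has a lower neighbour, and $s(x)=0$ otherwise. Then
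$$
W(x,y)\ =\ |k(x)-k(y)|-(s(x)-s(y))(k(x)-k(y))
$$
is non-negative for all pairs, and zero on the edges of $L$. On pairs that are not edges, $\Delta(x,y)=-L_Q(x,y)\ge0$. Let $\chi_t$ be the indicator of $\{k>t\}$. Using (2) and $\Delta k=0$,
$$
\int_{-\infty}^\infty\chi_t^T\Delta\chi_t\,dt\ =\ \int_{-\infty}^\infty\chi_t^T\Delta\chi_t\,dt-s^T\Delta k\ =\ -\sum_{x<y}\Delta(x,y)\,W(x,y)\ \le\ 0 .
$$
Since $\Delta\succeq0$, it annihilates every $\chi_t$, and hence the indicator of every level set of $k$. There are no edges within a level set, so
$$
\Delta(x,x)\ =\ -\sum_{y\ne x:\ k(y)=k(x)}\Delta(x,y)\ \le\ 0\qquad\text{for every }x.
$$
This forces $\Delta=0$, which is a contradiction. So the rank falls to $n-3$. ∎

Theorems 12 and 13 combine to give:

**Corollary 14.** *For $n\ge4$, the least $r$ such that every efficiency dominance on $n$ states has an improving sequence with steps of rank at most $r$ is $r=n-3$. Steps of rank one always suffice if and only if $n\le4$.*

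## 6. Rank-One Steps from a Slowed Chain

Slowing $Q$ slightly removes the obstruction of Theorem 12.

**Proposition 15.** *If $P$ efficiency-dominates $Q$, there is a constant $a=a(P,Q)$ such that, for $0<\epsilon\le1$, some improving sequence from $Q_{1+\epsilon}$ to $P$ has at most $a/\epsilon$ steps, all of rank one.*

**Proof.** Let $E_{xy}$ be the Laplacian of a single edge of weight one, and let $J=\sum_{x<y}E_{xy}$. Replacing $E_{xz}$ by $2E_{xy}+2E_{yz}$ adds $uu^T$, where $u=\mathbf 1_x-2\cdot\mathbf 1_y+\mathbf 1_z$. Repeating this along paths of $P$ turns $J$ into a Laplacian all of whose edges are edges of $L_P$. After rescaling, we can raise its weights one at a time to those of $L_P$. So for some $b>0$, a fixed finite sequence of rank-one increases leads from $bJ$ to $L_P$ through Laplacians.

Put $C=1+\epsilon$ and $\eta=1-1/C\ge\epsilon/2$, and write $L_P-L_Q=\sum_iu_iu_i^T$. Starting from $L_Q/C$, add $\eta bJ$ one edge at a time. Next add the matrices $u_iu_i^T/(CN)$ in turn, for $N$ rounds.

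At the start of each round, we have $\eta bJ$ plus a convex combination of $L_Q/C$ and $L_P/C$. So the weights stay non-negative during the round if
$$
N\ \ge\ \frac1{\eta b}\,\max_{x,y}\sum_i|u_i(x)u_i(y)| .
$$
This holds for some $N=O(1/\epsilon)$. We arrive at $L_P/C+\eta bJ$, and finish by converting $\eta bJ$ to $\eta L_P$ with the fixed sequence. By Lemma 1, all these Laplacians belong to chains. ∎

The order $1/\epsilon$ cannot be improved. To show this, we construct an improvement that cannot be subdivided except by mixing its two ends.

Let $S=\mathbf Z_n$ with the uniform distribution, where $n=2h$ and $h\ge4$ is even. Let $T$ be the cyclic shift, let $\lambda=\cos(2\pi/n)$, and define
$$
P\ =\ \frac{2\lambda T^h+T+T^{-1}}{2+2\lambda},\qquad Q\ =\ T^hP .
$$
Both are symmetric transition matrices. Both are irreducible, since $1$ and $h+1$ are coprime to $n$.

**Theorem 16.** *For these chains:*

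*(a) $P$ efficiency-dominates $Q$, and $Q-P$ has rank $h-2$.*

*(b) Every chain that efficiency-dominates $Q$ and is efficiency-dominated by $P$ is a mixture of $P$ and $Q$.*

*(c) There is $b_n>0$ such that, for $\epsilon>0$, every improving sequence from $Q_{1+\epsilon}$ to $P$ with steps of rank less than $h-2$ has at least $b_n/\epsilon$ steps.*

**Proof.** (a) At Fourier frequency $j$, the eigenvalue of $Q-P$ is zero for even $j$, and $2(\lambda-\cos(2\pi j/n))/(1+\lambda)$ for odd $j$. This proves (a). The kernel, $U$, is spanned by the functions of period $h$, together with $\cos(2\pi x/n)$ and $\sin(2\pi x/n)$.

(b) Call a pair $(x,y)$ *distant* if $y-x\not\equiv0,\pm1\pmod h$. Both $P$ and $Q$ vanish on distant pairs. We claim that a symmetric matrix $X$ that annihilates $U$ and vanishes on distant pairs is a multiple of $Q-P$.

Annihilating the functions of period $h$ gives
$$
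X(x,y+h)\ =\ -X(x,y). \tag{6}
$$
So row $x$ is determined by its entries at $x-1$, $x$ and $x+1$. Annihilating the sine and cosine centred at $x$ gives $X(x,x-1)=X(x,x+1)$ and $X(x,x)=-2\lambda X(x,x+1)$. By symmetry, $X(x,x+1)$ does not depend on $x$. Such matrices thus form a space of dimension one, which proves the claim.

If $R$ is a chain as in (b), then $X=R-P$ satisfies $0\preceq X\preceq Q-P$. It therefore annihilates $U$, and satisfies (6). It is non-negative on distant pairs, so by (6) it vanishes on them. The claim now gives (b).

(c) Let $R_0,\ldots,R_N$ be the sequence, and put $X_i=R_i-P$ and $Y_i=R_{i-1}-R_i$. Then
$$
0\ \preceq\ X_i\ \preceq\ X_0\ \preceq\ (Q-P)+2\epsilon I .
$$
The vector $w_x=\mathbf 1_x+\mathbf 1_{x+h}$ lies in $U$, so $w_x^TX_iw_x\le4\epsilon$. For a distant pair $(x,y)$, all four terms of $w_x^TX_iw_y$ are non-negative. Cauchy–Schwarz therefore gives $0\le X_i(x,y)\le4\epsilon$.

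Let $E$ be the orthogonal projection onto $U$, and define
$$
\Phi(Y)\ =\ \mathrm{trace}(EY)+\max_{(x,y)\text{ distant}}|Y(x,y)| .
$$
Since $Y_i\preceq X_0$, the bounds above give $\Phi(Y_i)\le(2n+4)\epsilon$.

Consider the compact set of positive semidefinite matrices of trace one and rank less than $h-2$. By the claim, $\Phi$ has no zero on this set, so it has a positive minimum $\beta_n$ there. By homogeneity, $\mathrm{trace}(Y_i)\le(2n+4)\epsilon/\beta_n$ for every $i$. But the traces of the $Y_i$ sum to $\mathrm{trace}(X_0)\ge\mathrm{trace}(Q-P)>0$. This proves (c). ∎

Taking $h=4$ shows that Proposition 15 has the right order in $\epsilon$ already on eight states.

## 7. Proofs of Lemmas 9 and 11

The first proof combines the percolation argument of [1] with the sampling device usually attributed to Maurey.

**Proof of Lemma 9.** Because the girth exceeds $2r$, two vertices are joined by at most one simple path of length at most $r$.

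Fix vertices $x_1,\ldots,x_K$, not necessarily distinct. Form the subgraph consisting of these vertices and all simple paths of length at most $r$ between them. It has at most $K^2r$ vertices. Retain each of its edges independently with probability $\rho$, and let $A_{ij}$ be the probability that retained edges connect $x_i$ to $x_j$. The matrix $A$ is positive semidefinite, being an average of indicator matrices of equivalence relations.

The probability of a connection by a path of length at most $r$ is $M(x_i,x_j)$. Any longer connection begins with a retained simple path of length $r$ from $x_i$. The simple paths of length $r$ from $x_i$ have distinct endpoints, so the subgraph contains at most $K^2r$ of them. Therefore
$$
0\ \le\ A_{ij}-M(x_i,x_j)\ \le\ K^2r\rho^r\ =\ 1/K .
$$
It follows that $\sum_{i,j}s_is_jM(x_i,x_j)\ge-K$ for any signs $s_i$.

Now suppose $\|u\|_1=1$. Draw the $x_i$ independently from the distribution $|u|$, and let $s_i$ be the sign of $u(x_i)$. Taking expectations gives $K+K(K-1)\,u^TMu\ge-K$. The result follows by homogeneity. ∎

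**Proof of Lemma 11.** Some distinct non-adjacent vertices $x_0$ and $y_0$ have $X(x_0,y_0)>0$. Otherwise, each row would be supported on three consecutive vertices. These are affinely independent, so annihilating $V$ would force every row to vanish.

For each diagonal $d$ of the polygon, let $\ell_d$ be a non-zero affine function vanishing on $d$. The vertices not on $d$ form two *sides*. If $A$ is either side, then $|\ell_d|$ differs from $2|\ell_d|\mathbf 1_A$ by an element of $V$. So for any sides $A$ of $d$ and $A'$ of $d'$,
$$
|\ell_d|^TX\,|\ell_{d'}|\ =\ 4\sum_{x\in A}\sum_{y\in A'}|\ell_d(x)|\,|\ell_{d'}(y)|\,X(x,y). \tag{7}
$$
If $d$ and $d'$ do not cross, choose the sides that face away from each other. If $d=d'$, choose its two different sides. In both cases, no vertex of $A$ equals or is adjacent to a vertex of $A'$, so every term in (7) is non-negative.

Let $w$ be in the kernel of $X$. Its lower convex envelope on the polygon agrees with $w$ at the vertices, since they are extreme points. The envelope is piecewise affine, with creases along non-crossing diagonals. Subtracting a positive multiple of $|\ell_d|$ removes the crease along $d$ and creates no other. Hence
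$$
w\ =\ \ell+\sum_d\alpha_d\,|\ell_d| ,
$$
where $\ell\in V$, the $\alpha_d$ are positive, and the diagonals in the sum do not cross.

Expand $w^TXw=0$ using (7). Every term must vanish. The terms with $d=d'$ show that no diagonal in the sum has $x_0$ and $y_0$ on opposite sides. We may therefore choose the sign of each $\ell_d$ so that it is non-negative at both $x_0$ and $y_0$. Then $\ell+\sum_d\alpha_d\ell_d$ is an affine function that is at most $w$ at every vertex, with equality at $x_0$ and $y_0$.

The same argument applied to $-w$ gives an affine function that is at least $w$ at every vertex, with equality at $x_0$ and $y_0$. The difference of these two affine functions is non-negative at all vertices, and vanishes on the line through $x_0$ and $y_0$. There are vertices on both sides of that line, so the difference is zero. Hence $w\in V$. ∎
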